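\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\defeq}{\overset{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CF}{C_{\mathrm F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Smallest Feedback Gain of Discrete-Time Queues with Bounded, Nearly Deterministic Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahasranand and Tchamkerten argued that full feedback increases the capacity of a first-in-first-out queue with bounded service time, but did not estimate the increase. We determine how small it can be in discrete time when service is nearly deterministic.

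Fix integers $1\le m<K$. Among the service times on $\{1,\dots,K\}$ that differ from $m$ with probability $p$, the smallest feedback gain is $\exp\{-(1+o(1))\kappa(K-m)p^{-1}\ln(1/p)\}$ as $p\to0$. Here $\kappa$ is $m$ times the capacity of the queue with constant service time $m$. Whenever service is never shorter than $m$, the gain is below every power of $p$, which gives the capacity without feedback to all orders in $p$. In this case we also find the sharp exponent for each fixed law of the delay. By contrast, for small $p$ the gain is at least a constant times the probability that service is shorter than $m$.
\end{abstract}

\section{Introduction}
In the timing channel of Anantharam and Verd\'u~\cite{AV}, a transmitter chooses when packets join a first-in-first-out (FIFO) queue, and a receiver sees when they leave. The noise comes from independent service times distributed as $S$. If the transmitter sees the departures as they occur (full feedback), the capacity is
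\begin{equation}\label{eq:CF}
\CF=\sup_{W}\frac{H(W+S)-H(S)}{\E[W+S]},
\end{equation}
where the idle time $W\ge0$ has finite mean and is independent of $S$. The capacity $C$ without feedback equals $\CF$ for exponential service~\cite{AV} and, in discrete time, for geometric service~\cite{BA}. No such formula for $C$ is known in general.

Aptel and Tchamkerten~\cite{AT} gave the first examples with $C<\CF$, one being $S$ uniform on $\{1,2\}$. Sahasranand and Tchamkerten~\cite{ST} then stated that $C<\CF$ for all bounded service times. Both papers compare the optimizers of two entropy maximization problems, and neither estimates the \emph{gain} $\CF-C$. In discrete time the gain vanishes when $S$ is constant. A quantitative version of~\cite{ST} must therefore take into account how far $S$ is from being constant.

We find the best such version, to first order in the exponent, for nearly constant $S$ in discrete time. Fix integers $1\le m<K$, and let $\mathcal S(p)$ be the set of service times on $\{1,\dots,K\}$ with $\Prob[S\ne m]=p$. We prove that
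\[
\inf_{S\in\mathcal S(p)}(\CF-C)=\exp\Big\{-(1+o(1))\,\kappa\,(K-m)\,\frac{\ln(1/p)}{p}\Big\}\qquad(p\to0),
\]
where $\kappa>0$ solves $e^{-\kappa/m}+e^{-\kappa}=1$. Thus every such service time has a positive gain once $p$ is small, but no lower bound polynomial in $p$, or even of the form $e^{-O(1/p)}$, is possible.

The direction in which $S$ deviates matters. If $S=2$ with probability $p$ and $S=1$ otherwise, our results give
\[
C=\ln\big(1+e^{-h_b(p)}\big)-p^{(\ln2+o(1))/p},
\]
where the first term is $\CF$. If the two probabilities are exchanged, the gain is at least a constant times $p$.

The proofs for $S\ge m$ rest on a \emph{signed} input distribution that produces the feedback-optimal output without using feedback. Its weights turn negative only when a long train of packets is sent exactly $m$ slots apart. We locate the critical train length $n$ and show that the gain is $e^{-(\kappa+o(1))n}$. A negative weight yields the converse, and discarding the long trains yields the codes.

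\subsection*{Related work}
The idea of inverting a channel matrix to reproduce the feedback-optimal output is taken from Permuter, Asnani, and Weissman~\cite{PAW}. They used it for channels whose state is the previous output. Zhang, Chen, and Wang~\cite{ZCW} showed that such channels have exactly zero gain when they are close to a memoryless channel satisfying a surjectivity condition. For certain input-constrained binary channels, on the other hand, a positive gain shows up within finitely many terms of the low-noise expansion~\cite{SPK,LH}. Queues with rare bounded delays lie between these cases: the gain is positive, yet smaller than every power of the noise parameter. Capacity bounds for bounded service times in continuous time appear in~\cite{SWSB}.

Section~\ref{s:model} describes the channel, Section~\ref{s:results} states the results, and Section~\ref{s:proofs} proves them. Section~\ref{s:end} lists what remains open.

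\subsubsection*{Notation}
Information is measured in nats, $h_b$ is the binary entropy, $\KL$ is relative entropy, and $\N=\{0,1,\dots\}$. A \emph{word} is an element $x$ of $\N^n$. We write $|x|=\sum_ix_i$, and $0^n$ for the word of $n$ zeros. The symbol $c$ denotes positive constants. Unless stated otherwise, asymptotic notation refers to $p\to0$ and is uniform over $S\in\mathcal S(p)$. Constants, and the meaning of ``small $p$,'' may depend on $m$, $K$, and any parameter declared fixed.

\section{System Model and Preliminaries}\label{s:model}
We use the discrete-time model of~\cite{AT,ST}. Packets arrive at integer times $0\le a_1\le a_2\le\cdots$ and depart at times
\[
d_i=\max\{a_i,d_{i-1}\}+S_i,\qquad d_0=0,
\]
where the $S_i$ are i.i.d.\ copies of $S$. The interdeparture times are $D_i\defeq d_i-d_{i-1}=(a_i-d_{i-1})_++S_i$.

\begin{defn}[Capacity]
An $(N,M,T,\epsilon)$-code assigns $N$ arrival times to each of $M$ equiprobable messages, has $\E[d_N]\le T$, and is decoded from $D^N$ with error probability at most $\epsilon$. The capacity $C$ is the supremum of $\liminf(\ln M)/T$ over sequences of codes with $N\to\infty$ and $\epsilon\to0$. Letting the arrivals depend causally on the departures defines $\CF$.
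\end{defn}

\begin{propn}[\cite{AV,BA}; see also Propositions 1 and 2 of \cite{ST}]\label{p:CF}
The capacity $\CF$ is given by~\eqref{eq:CF}, with $W$ integer-valued.
\end{propn}

Since geometric laws maximize entropy for a given mean, we always have
\begin{equation}\label{eq:maxent}
H(D^n)\le n\big(1+\ln(\E[d_n]/n)\big).
\end{equation}

Throughout, $1\le m<K$ are fixed, $k\defeq K-m$, and $S\in\mathcal S(p)$ with $p>0$. Define $C_0>0$, $r_0$, and $\kappa$ by
\[
e^{-C_0}+e^{-mC_0}=1,\qquad r_0\defeq e^{-C_0},\qquad\kappa\defeq mC_0=-\ln(1-r_0).
\]
The geometric law $Q_0(y)=(1-r_0)r_0^y$ on $\N$ equals $e^{-C_0(m+y)}$. Hence every random word $V$ of length $n$ with finite mean satisfies
\begin{equation}\label{eq:det}
C_0(nm+\E|V|)-H(V)=\KL(P_V\|Q_0^n).
\end{equation}
In particular, the constant service time $m$ has $\CF=C_0$.

\section{Results}\label{s:results}
An \emph{$n$-packet input} is a random arrival sequence $a_1,\dots,a_n$ with finite mean, independent of the service times. Its \emph{deficit} is
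\[
\Delta\defeq\CF\sum_{i=1}^n\E[D_i]+nH(S)-H(D^n).
\]
Applying Proposition~\ref{p:CF} to each $D_i$ gives
\begin{equation}\label{eq:dep}
\Delta\ge\sum_{i=1}^nH(D_i)-H(D^n)\ge0.
\end{equation}
Let $\Delta_n$ be the infimum of the deficit over all $n$-packet inputs.

\begin{propn}\label{p:block}
For small $p$ and every $n\ge1$, we have $\CF-C\ge c\min\{1,\Delta_n/n\}$.
\end{propn}

Call $S$ \emph{late} if $S\ge m$ almost surely. In this case put $p_j\defeq\Prob[S=m+j]$, so that $p_0=1-p$ and $p_j=0$ for $j>k$. When working with late service times, we replace $a_i$ by $a_i-(i-1)m$ and $d_i$ by $d_i-im$. The recursion becomes
\begin{equation}\label{eq:shift}
d_i=\max\{a_i,d_{i-1}\}+s_i,\qquad s_i\defeq S_i-m\in\{0,\dots,k\}.
\end{equation}
Replacing each $a_i$ by $\max_{j\le i}a_j$ does not change the departures. Conversely, every nondecreasing sequence in $\N$ comes from admissible arrival times. The queue is therefore a channel $P(y|x)$ between words, where $x_i=a_i-a_{i-1}$ with $a_0=0$, and $y_i=d_i-d_{i-1}=D_i-m$. A run of zeros in $x$ is a train of packets sent $m$ slots apart.

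Define $\beta>0$, $r$, and a geometric law $Q$ on $\N$ by
\begin{equation}\label{eq:beta}
e^{-\beta}+e^{-m\beta-H(S)}=1,\qquad r\defeq e^{-\beta},\qquad Q(y)\defeq(1-r)r^y=e^{-H(S)-\beta(m+y)}.
\end{equation}
Then $r=r_0+o(1)$ and $1-r=e^{-\kappa+o(1)}$. Define $g_h$ and $G_h$ by
\[
\sum_{h\ge0}g_hz^h=\frac{p_0}{\sum_jp_jz^j},\qquad G_h\defeq g_0+\dots+g_h,
\]
and define operators on functions $\phi:\N\to\mathbb R$ by
\[
(U_0\phi)(i)\defeq\sum_{h=0}^{i}G_h\phi(h),\qquad(U_j\phi)(i)\defeq\sum_{h=0}^{i+j}g_h\phi(h)\quad(j\ge1).
\]
With $v(i)\defeq r^{-i}$ and $\rho\defeq(1-r)/p_0$, associate to a word $x$ of length $n$ the numbers
\begin{equation}\label{eq:nu}
\wt{x}\defeq(U_{x_1}\cdots U_{x_n}v)(0),\qquad\nu(x)\defeq\rho^nr^{|x|}\wt{x}.
\end{equation}
The next proposition identifies $\nu$ as the signed input described in the introduction.

\begin{propn}\label{p:signed}
Let $S$ be late and $p$ small.
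\begin{enumerate}
\item[i.] On each $\N^n$, $\nu$ is absolutely summable and has total mass one. Moreover, $\sum_{x_n}\nu(x_1\cdots x_n)=\nu(x_1\cdots x_{n-1})$ and $\sum_x\nu(x)P(y|x)=Q^n(y)$.
\item[ii.] We have $\CF=\beta$, and an $n$-packet input with output word $Y$ has deficit $\KL(P_Y\|Q^n)$.
\end{enumerate}
\end{propn}

The signs of $\nu$ control the gain from both sides. In the next two propositions, $o(1)$ tends to zero as $p\to0$ and $n\to\infty$.

\begin{propn}\label{p:neg}
Let $S$ be late. If a word $x$ of length $n$ has $|x|\le k+1$ and $\wt x\le-\zeta<0$, then $\Delta_n\ge\zeta^2e^{-(\kappa+o(1))n}$.
\end{propn}

Let $\mathcal K_A$ be the cone of functions $\phi:\N\to(0,\infty)$ with $\phi(i+1)\le A\phi(i)$ for all $i$.

\begin{propn}\label{p:pos}
Let $S$ be late, and suppose that for some $A\ge\max\{2,1/r\}$,
\begin{equation}\label{eq:cone}
U_jU_0^l\,\mathcal K_A\subseteq\mathcal K_A\qquad\text{for all }j\ge1\text{ and }0\le l<n.
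\end{equation}
Then $\nu$ is positive on all words of length at most $n$, and $\CF-C\le e^{-(\kappa+o(1))n}$ uniformly in $A$.
\end{propn}

Our main result is a lower bound for the whole class $\mathcal S(p)$, late or not, together with a matching example.

\begin{thm}\label{t:worst}
As $p\to0$,
\[
\inf_{S\in\mathcal S(p)}(\CF-C)=\exp\Big\{-(1+o(1))\,\kappa k\,\frac{\ln(1/p)}{p}\Big\}.
\]
This exponent is attained by the late service time with
\begin{equation}\label{eq:ext}
p_j\ \propto\ q^j\big(1-(3q)^{k+1-j}\big),\qquad0\le j\le k,
\end{equation}
where $q=(1+o(1))p$ is chosen so that $p_0=1-p$.
\end{thm}

The law~\eqref{eq:ext} changes its shape with $p$ so as to imitate a geometric law. For delays of a fixed shape, the exponent depends only on the longest delay and its probability.

\begin{thm}\label{t:fixed}
Fix a probability vector $(\pi_1,\dots,\pi_k)$ with $\pi_k>0$, and let $S$ be late with $p_j=p\pi_j$ for $1\le j\le k$. As $p\to0$,
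\[
\CF-C=e^{-(1+o(1))\kappa n^*},\qquad n^*\defeq
\begin{cases}p^{-1}\ln(1/p)&\text{if }k=1,\\ \big(k!/(p\pi_k)\big)^{1/k}&\text{if }k\ge2.\end{cases}
\]
\end{thm}

\begin{cor}\label{c:all}
For small $p$, every late $S\in\mathcal S(p)$ satisfies $0<\beta-C\le\exp(-cp^{-1/k})$, with $\beta$ given by~\eqref{eq:beta}.
\end{cor}

Early completions have a much larger effect than delays.

\begin{thm}\label{t:early}
For small $p$, every $S\in\mathcal S(p)$ satisfies $\CF-C\ge c\,\Prob[S<m]$.
\end{thm}

\begin{rem}
For the law~\eqref{eq:ext}, we verify~\eqref{eq:cone} with $n=(1+o(1))kp^{-1}\ln(1/p)$. An input without feedback then reproduces the feedback-optimal output \emph{exactly} for $n$ packets. No converse that maximizes the output entropy separately over blocks of at most $n$ packets can detect the gain.
\end{rem}

\begin{rem}
This affects the argument in~\cite{ST}. Let $S$ take the value $m+1$ with small probability $p$, and $m$ otherwise. Under the two-packet input $\nu$, the variable $(x_2-(S_1-m))_++S_2$ is geometric on $\{m,m+1,\dots\}$. So the two sides of the strict inequality in \cite[Corollary~3]{ST}, with the choice $\tau=m$ made there, are equal at the output rate $(m+r/(1-r))^{-1}$. The proof of \cite[Theorem~1]{ST} therefore does not apply to this law, and we do not use that theorem. Its conclusion $C<\CF$ does hold for this law, by Theorem~\ref{t:worst}.
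\end{rem}

\section{Proofs}\label{s:proofs}
We prove Propositions~\ref{p:block}--\ref{p:pos} in order. Theorem~\ref{t:early} comes next, because Theorem~\ref{t:worst} uses it. Theorem~\ref{t:fixed} and Corollary~\ref{c:all} come last.

\subsection{Proof of Proposition~\ref{p:block}}
We begin with a continuity estimate that is also needed later.

\begin{lemma}\label{l:cont}
Let $S'$ take values in $\{1,\dots,K\}$ and be coupled with $S$ so that $\Prob[S\ne S']\le\sigma\le1/2$. Then the two feedback capacities differ by $O(h_b(\sigma))$. In particular, $\CF=C_0+o(1)$. If $p$ is small and an $n$-packet input has deficit at most $1$ under $S$, then its deficits under $S$ and $S'$ differ by $O(n^3h_b(\sigma))$. The implied constants depend only on $m$ and $K$.
\end{lemma}

\begin{proof}
Feed the same input to both queues, using independent copies of the coupling. Then $|d_i-d_i'|\le\sum_{j\le n}|S_j-S_j'|$. The difference of the two interdeparture vectors has entries bounded by $2nK$, and it vanishes unless some $S_j\ne S_j'$. Conditioning on the indicators of these $n$ events gives
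\[
|H(D^n)-H(D'^n)|\le H(D^n-D'^n)\le nh_b(\sigma)+n^2\sigma\ln(4nK+1)=O(n^3h_b(\sigma)).
\]
With $n=1$ this shows that $H(W+S)$ changes by $O(h_b(\sigma))$, uniformly in $W$, including $W=0$. The denominator in~\eqref{eq:CF} is at least $1$ and changes by at most $K\sigma$. The ratio lies in $[0,1]$ by~\eqref{eq:maxent}. This proves the first claim, and $S'=m$ gives the second.

For small $p$ we now have $\CF\ge C_0/2$. By~\eqref{eq:maxent}, a deficit at most $1$ forces $\E[d_n]=O(n)$. Each of the three terms of the deficit thus changes by $O(n^3h_b(\sigma))$.
\end{proof}

Consider an $(N,M,T,\epsilon)$-code. Given the message, $D^N$ and $S^N$ determine each other. Fano's inequality therefore gives
\[
(1-\epsilon)\ln M-\ln2\le H(D^N)-NH(S).
\]
Split the packets into $\lfloor N/n\rfloor$ blocks of length $n$ and a remainder. The interdeparture times of the block that follows packet $j$ are the output of the input $((a_{j+i}-d_j)_+)_{i\ge1}$. This input is independent of the service times of that block. By subadditivity of entropy, and by~\eqref{eq:dep} for the remainder,
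\[
H(D^N)-NH(S)\le\CF T-\lfloor N/n\rfloor\Delta_n.
\]
Choose $\lambda_0\in(0,1)$ with $\lambda_0(1-\ln\lambda_0)\le C_0/4$. Use~\eqref{eq:maxent} when $N/T\le\lambda_0$, and the last display otherwise. This gives $C\le\max\{C_0/4,\ \CF-\lambda_0\Delta_n/n\}$. Since $\CF\ge C_0/2$, the proposition follows.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:signed}}\label{s:inv}
We first collect some estimates. Let $g^{(b)}$ be the $b$-fold convolution of the sequence $(p_j/p_0)_{1\le j\le k}$. It is nonnegative, is supported in $[0,bk]$, and has mass $(p/p_0)^b$. Since $g=\sum_{b\ge0}(-1)^bg^{(b)}$,
\begin{equation}\label{eq:g}
\sum_h|g_h|\theta^{-h}\le\frac1{1-p\theta^{-k}/p_0}\qquad\text{if }0<\theta\le1\text{ and }p\theta^{-k}<p_0.
\end{equation}
In particular $g_0=G_0=1$, and $G_h=1+O(p)$ uniformly in $h$. So $U_0$ has nonnegative coefficients, and $(U_0\phi)(0)=\phi(0)$. Comparing $U_0$ with plain partial summation gives, for $\phi\ge0$ and $l\ge1$,
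\begin{equation}\label{eq:binom}
(U_0^l\phi)(i)=e^{O(lp)}\sum_{h=0}^i\binom{l-1+i-h}{i-h}\phi(h).
\end{equation}
The same comparison shows that if $0<\theta<1$ and $0\le\phi(i)\le\theta^{-i}$ for all $i$, then
\begin{equation}\label{eq:growth}
(U_0^l\phi)(i)\le e^{O(lp)}(1-\theta)^{-l}\theta^{-i}\qquad(i,l\ge0).
\end{equation}

Next we invert the channel. Given a word $y'$ with partial sums $t_i$ (and $t_0=0$), and given $z\in\N^n$, form the arrivals
\[
a_i=\max_{j\le i}(t_j+z_j).
\]
Let $R(x|y')$ be the sum of $\prod_i(g_{z_i}/p_0)$ over the finitely many $z$ for which these arrivals have increments $x$. Then $R(x|y')=0$ unless $|y'|\le|x|$. Also $\sum_xR(x|y')=1$, and~\eqref{eq:g} gives
\begin{equation}\label{eq:Rnorm}
\sum_x|R(x|y')|\le(1-2p)^{-n}.
\end{equation}

\begin{lemma}\label{l:inv}
We have $\sum_xR(x|y')P(y|x)=\mathbf 1\{y=y'\}$ and $\sum_yP(y|x')R(x|y)=\mathbf 1\{x=x'\}$.
\end{lemma}

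\begin{proof}
Let $d_i$ be the partial sums of $y$. Departures always satisfy $d_{i-1}\ge a_{i-1}$. So the arrivals above and the delays $s_i$ produce $y$ if and only if
\begin{equation}\label{eq:local}
d_i=\max\{t_i+z_i,d_{i-1}\}+s_i\qquad\text{for all }i.
\end{equation}
The first sum is therefore a product over $i$. Its $i$th factor is the sum of $g_{z_i}p_{s_i}/p_0$ over the pairs $(z_i,s_i)$ that satisfy~\eqref{eq:local}. If $d_{i-1}=t_{i-1}$, the condition reads $z_i+s_i=d_i-t_i$, and the factor is $\mathbf 1\{d_i=t_i\}$ by the definition of $g$. Induction gives the first identity.

Neither kernel decreases $|\cdot|$. Their restrictions to a finite set $\{x\in\N^n:|x|\le t\}$ are thus square matrices whose product is the identity. The product in the other order is then the identity as well, for every $t$.
\end{proof}

We claim that
\begin{equation}\label{eq:nuR}
\nu(x)=\sum_{y'}Q^n(y')R(x|y').
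\end{equation}
Fix $x$, and parametrize $y'$ by $h_i=a_i-t_i\ge0$, with $h_0=0$. The condition $y_i'\ge0$ reads $h_i\le h_{i-1}+x_i$. The condition $a_i=\max\{a_{i-1},t_i+z_i\}$ reads $z_i=h_i$ if $x_i>0$, and $z_i\le h_i$ if $x_i=0$. Finally, $Q^n(y')=(1-r)^nr^{|x|}v(h_n)$. Summing over $z$ and $h_1,\dots,h_n$ gives~\eqref{eq:nu}, which proves the claim. Part~i now follows from~\eqref{eq:Rnorm}, the identity $\sum_hg_h=p_0$, and Lemma~\ref{l:inv}.

By~\eqref{eq:beta}, every $n$-packet input satisfies
\[
\beta\sum_i\E[D_i]+nH(S)-H(D^n)=\KL(P_Y\|Q^n).
\]
For $n=1$ this shows that $\CF\le\beta$, with equality if some input has output law $Q$. For a single letter $j$ we have $\wt j=\sum_{h\le j}g_hr^{-h}=1+O(p)>0$ by~\eqref{eq:g}. Hence $\nu$ is such an input, and part~ii follows.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:neg}}
Put $f(y)=R(x|y)$. By Lemma~\ref{l:inv}, every input word $X$ gives $\E f(Y)=\Prob[X=x]\ge0$. Under $Q^n$, by~\eqref{eq:nuR}, the mean of $f$ is $-\omega$, where
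\[
\omega\defeq-\nu(x)\ge(1-r)^nr^{k+1}\zeta.
\]
The function $|f|$ is bounded by $B=(1-2p)^{-n}$ and vanishes outside $F=\{y:|y|\le k+1\}$. Moreover, $Q^n(F)\le(n+1)^{k+1}(1-r)^n$.

Take $t=\omega/(2B^2Q^n(F))$. Since $\omega\le BQ^n(F)$, we have $|tf|\le1/2$, and hence $e^{tf}\le1+tf+t^2f^2$. The Donsker--Varadhan inequality gives
\[
\KL(P_Y\|Q^n)\ge t\,\E f(Y)-\ln\E_{Q^n}e^{tf}\ge t\omega-t^2B^2Q^n(F)=\frac{\omega^2}{4B^2Q^n(F)}.
\]
By Proposition~\ref{p:signed},
\[
\Delta_n\ge\frac{\zeta^2r^{2k+2}(1-2p)^{2n}(1-r)^n}{4(n+1)^{k+1}}=\zeta^2e^{-(\kappa+o(1))n},
\]
as claimed.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:pos}}
Call a word \emph{good} if it has no $n$ consecutive zeros, and \emph{bad} otherwise. Condition~\eqref{eq:cone} and the identity $(U_0\phi)(0)=\phi(0)$ imply
\begin{equation}\label{eq:goodpos}
(U_{x_1}\cdots U_{x_N}\phi)(0)>0\qquad\text{for every good }x\text{ and every }\phi\in\mathcal K_A.
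\end{equation}
Since $v\in\mathcal K_A$, the weight $\nu$ is positive on good words. Also $\nu(0^n)=\rho^n>0$, which proves the first assertion.

We shall draw codewords from $\nu$ restricted to the good words of length $N$, with $N\to\infty$. Throughout this proof $\theta=p^{1/(2k)}$, so that $\theta\le r$ and $p\theta^{-k}=\sqrt p$.

\emph{Step 1: the mass of the good words.} Let $Z_N$ be the $\nu$-mass of the good words of length $N$, with $Z_0=1$. By~\eqref{eq:g} and~\eqref{eq:growth}, there is a number $M_0=e^{o(n)}\ge1$ such that, for all $j\ge1$,
\[
\|U_jU_0^nv\|_\infty\le M_0,\qquad\|U_jv-1\|_\infty\le1/10.
\]
The function $10M_0U_jv-U_jU_0^nv$ takes values in $[8M_0,12M_0]$, so it belongs to $\mathcal K_A$. Applying~\eqref{eq:goodpos} to it gives
\[
\nu(x0^n)\le\delta_1\nu(x),\qquad\delta_1\defeq10M_0\rho^n=e^{-(\kappa+o(1))n},
\]
for every good $x$ that ends in a nonzero letter. The same bound holds when $x$ is empty.

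Every bad word that becomes good when its last letter is deleted has one of these two forms. By Proposition~\ref{p:signed}, it follows that $Z_{N-1}-Z_N\le\delta_1Z_{N-n}$ for $N\ge n$, while $Z_N=1$ for $N<n$.

We now use the induction familiar from the Lov\'asz local lemma. Suppose that $Z_j\ge(1-2\delta_1)Z_{j-1}$ for all $1\le j<N$. Since $n\delta_1\to0$, we get $Z_{N-n}\le2Z_{N-1}$, and so the inequality also holds for $j=N$. Hence
\begin{equation}\label{eq:mass}
Z_N\ge(1-2\delta_1)^N.
\end{equation}

\emph{Step 2: the output of the good words.} Define
\[
\Lambda(y)\defeq\frac1{Q^N(y)}\sum_{x\text{ good}}\nu(x)P(y|x).
\]
We show that
\begin{equation}\label{eq:second}
\E_{Q^N}[\Lambda^2]\le(1+\delta_2)^{N+1},\qquad\delta_2=e^{-(\kappa+o(1))n}.
\end{equation}

Fix $y$, with partial sums $d_i$. By~\eqref{eq:nuR} and~\eqref{eq:local}, $\Lambda(y)$ is a finite sum over $(y',z,s)$. Put $\ell_i=d_i-t_i$, with $\ell_0=0$, and call $(\ell_i,z_i,s_i)_i$ a \emph{configuration}. Its \emph{weight} is $\prod_ig_{z_i}p_{s_i}/p_0$. Then $\Lambda(y)$ is the sum of $r^{-\ell_N}$ times the weight, over the configurations for which $x$ is good and
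\begin{equation}\label{eq:config}
y_i'=y_i+\ell_{i-1}-\ell_i\ge0,\qquad\ell_i=\max\{z_i,\ell_i-y_i\}+s_i\qquad(1\le i\le N).
\end{equation}
The second condition implies $\ell_i\ge0$. It holds exactly when position $i$ is of one of two types:
\begin{itemize}
\item \emph{idle}: $s_i<y_i$ and $\ell_i=z_i+s_i$;
\item \emph{busy}: $s_i=y_i$ and $z_i\le\ell_i-y_i$.
\end{itemize}
At an idle position, $t_i+z_i=d_i-s_i>d_{i-1}\ge a_{i-1}$. Hence $a_i=t_i+z_i$ and $x_i>0$ there.

Call $i$ a \emph{cut} if $y_i>k$. Because service is bounded, every cut is idle. Divide the positions into segments, starting a new one at position $1$ and at each cut. On a segment that starts at $i$, we have $a_j=\max_{i\le h\le j}(d_h-\ell_h+z_h)$. So the zeros of $x$ in a segment are determined by the variables of that segment, and no run of zeros contains a cut. Thus $x$ is good if and only if it is good on each segment. A segment is tied to the previous one only by the first condition in~\eqref{eq:config} at its first position.

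For a segment $I$, let $M_I(\ell,\ell')$ be the total weight of its good configurations when the preceding value of $\ell_i$ is $\ell$ and the last value is $\ell'$. For the first segment we only consider $\ell=0$. If the segments are $I_1,\dots,I_J$, then
\begin{equation}\label{eq:prod}
\Lambda(y)=\sum_{\ell'}(M_{I_1}\cdots M_{I_J})(0,\ell')\,r^{-\ell'}.
\end{equation}

If bad configurations were counted as well, $M_I(\ell,\ell')$ would equal $\mathbf 1\{\ell'=0\}$. Indeed, when $i$ is a cut, the second condition in~\eqref{eq:config} reads $z_i+s_i=\ell_i$. The same is true when $\ell_{i-1}=0$, since then $\ell_i\le y_i$. In both cases, summing over $(z_i,s_i)$ gives $\mathbf 1\{\ell_i=0\}$, and $\ell_i=0$ satisfies the first condition. The assertion follows by induction along the segment.

It remains to bound the bad configurations of $I$. We have $\ell_i=z_i+s_i$ at idle positions and $\ell_i=\ell_{i-1}+s_i-y_i'$ at busy ones. The first position of $I$ is idle or is preceded by $\ell=0$. Hence
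\[
\ell'+\sum_{i\in I\text{ busy}}y_i'\le\sum_{i\in I}(z_i+s_i),\qquad\text{and so}\qquad r^{-\ell'}\le\prod_{i\in I}\theta^{-z_i-s_i}\prod_{i\in I\text{ busy}}\theta^{y_i'}.
\]
A configuration of $I$ is determined by the pairs $(z_i,s_i)$ and by the values $y_i'\ge0$ at busy positions. A bad one has a window $I'\subseteq I$ of $n$ consecutive busy positions, on which $s_i=y_i$. Put
\[
w(j)\defeq p_j\theta^{-j},\qquad B\defeq\frac{\big(\sum_h|g_h|\theta^{-h}\big)\big(\sum_jw(j)\big)}{p_0(1-\theta)}.
\]
Then $\sum_jw(j)\ge1$ and $1\le B=1+o(1)$. Also $w(0)\le1$, $w(j)\le\sqrt p$ for $1\le j\le k$, and $w(j)=0$ for $j>k$. Summing absolute weights freely over all remaining variables gives
\[
\sum_{\ell'}|M_I(\ell,\ell')|\,r^{-\ell'}\le1+\mathrm{err}(I),\qquad\mathrm{err}(I)\defeq B^{|I|}\sum_{I'\subseteq I}\prod_{i\in I'}w(y_i),
\]
where $I'$ ranges over windows of length $n$. Since $r^{-\ell'}\ge1$, equation~\eqref{eq:prod} yields $\Lambda(y)\le\prod_I(1+\mathrm{err}(I))$.

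Now let $y$ be the beginning of an infinite i.i.d.\ sequence with law $Q$. Deleting the cuts leaves i.i.d., possibly empty, strings $b_0,b_1,\dots$ of letters at most $k$. A given string $b$ of length $L$ has probability $\alpha Q^L(b)$, where $\alpha=r^{k+1}$. For such a string put
\[
\xi(b)\defeq B^{L+1}\sum_{I'}\prod_{i\in I'}w(b(i)),
\]
the sum being over its windows of length $n$. A window containing a cut contributes nothing to $\mathrm{err}(I)$, and lengthening the last segment can only increase its $\mathrm{err}$. Therefore $\Lambda\le\prod_{j=0}^N(1+\xi(b_j))$.

A string of length $L$ has at most $L$ windows, and each product over a window is at most $1$. Moreover, $\sum_jQ(j)w(j)\le1-r+\sqrt p$. Thus both $\E[\xi(b_0)]$ and $\E[\xi(b_0)^2]$ are at most
\[
\sum_{L\ge n}B^{2L+2}L^2(1-r+\sqrt p)^n(1-\alpha)^{L-n}=e^{-(\kappa+o(1))n}.
\]
Here we used that $B^2(1-\alpha)$ stays below a constant less than $1$. Independence of the strings proves~\eqref{eq:second}.

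\emph{Step 3: coding.} By~\eqref{eq:mass} and~\eqref{eq:second}, there is $\delta=e^{-(\kappa+o(1))n}$ such that $Z_N\ge e^{-\delta N}$ and $\E_{Q^N}[\Lambda^2]\le e^{\delta N}$ for all $N\ge1$. From here on $S$ and $n$ are fixed, and $N\to\infty$.

Let $T=\sum_iD_i\ge N$ be the last departure time on the original clock. Since $\sum_{t\ge1}1/(2t^2)<1$, there is an integer $t\ge N$ such that the good words with $\lceil\E[T\mid x]\rceil=t$ have $\nu$-mass $Z\ge Z_N/(2t^2)$. Draw $X$ from $\nu/Z$ on these words.

The output law satisfies $P_Y\le Q^N\Lambda/Z$, so $\E[\Lambda(Y)]\le e^{\delta N}/Z$. By Markov's inequality, with probability at least $1-1/N$,
\[
\frac{P_Y(Y)}{Q^N(Y)}\le\frac{Ne^{\delta N}}{Z^2}\le4t^5e^{3\delta t}.
\]
By~\eqref{eq:beta}, the information density is
\[
\imath\defeq\ln\frac{P(Y|X)}{P_Y(Y)}=\sum_{i=1}^N\big(\ln p_{s_i}+H(S)\big)+\beta T-\ln\frac{P_Y(Y)}{Q^N(Y)}.
\]
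The first sum is $o(N)$ in probability. Changing one service time changes $T$ by at most $k$, so $\mathrm{Var}(T\mid X)\le Nk^2$ by the Efron--Stein inequality. Hence $T=t+o(N)$ in probability. It follows that $\Prob[\imath\le(\beta-4\delta)t]\to0$.

Shannon's random coding bound (see, e.g.,~\cite{PW}) provides, for any $M$ and $\gamma>0$, a code with $M$ codewords in the support of $X$ and error probability at most $\Prob[\imath\le\ln M+\gamma]+e^{-\gamma}$. Take $M=\lfloor e^{(\beta-5\delta)t}\rfloor$ and $\gamma=\delta t$. Every codeword has $\E[T\mid x]\le t$. Thus $C\ge\beta-5\delta=\CF-5\delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:early}}
Here times are measured on the original clock. Let $\sigma=\Prob[S<m]$, which we may assume is positive. By Proposition~\ref{p:block}, it suffices to show that every two-packet input has deficit at least $c\sigma$. Since $\sigma\le p$, we may assume that the deficit is at most $p$.

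With $X=a_2-a_1$, we have $D_1=a_1+S_1$ and $D_2=(X-S_1)_++S_2$. Under the constant service time $m$, the output would be $(m,m)+V$, where $V=(a_1,(X-m)_+)$. Lemma~\ref{l:cont} and~\eqref{eq:det} give $\KL(P_V\|Q_0^2)=o(1)$. By Pinsker's inequality, for each $1\le s<m$,
\[
\Prob[a_1<m-s]\ge(1-r_0)/2,\qquad\Prob[X>m\mid a_1<m-s]=r_0+o(1).
\]
For the same reason, $\Prob[D_2\ge m+2]=r_0^2+o(1)$.

The event $F=\{D_1<m\}$ is the disjoint union of the events $\{S_1=s,\ a_1<m-s\}$ over $s<m$. Hence $\Prob[F]\ge\sigma(1-r_0)/2$. On $F$, the conditions $X>m$ and $S_2=m$ imply $D_2\ge m+2$. Therefore $\Prob[D_2\ge m+2\mid F]\ge r_0-o(1)$. By~\eqref{eq:dep}, data processing, and Pinsker's inequality,
\[
\Delta\ge I(D_1;D_2)\ge\Prob[F]\,\KL(P_{D_2|F}\|P_{D_2})\ge\sigma(1-r_0)\big(r_0-r_0^2-o(1)\big)^2.
\]
This is at least $c\sigma$ for small $p$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:worst}: the lower bound}
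Write $L=\kappa kp^{-1}\ln(1/p)$. We first show that every late $S$ satisfies
\begin{equation}\label{eq:late}
\Delta_N\ge e^{-(1+o(1))L}\qquad\text{for some }N=O(L).
\end{equation}

Fix $\eta\in(0,1/2)$, and put $\phi_n=U_0^nv$ and $n_1=\lceil1/p\rceil$. By~\eqref{eq:binom}, $\phi_{n_1}(i)=O(p^{-i})$ for $i\le k+1$. For $n\ge n_1$, the function $\phi_{n-n_1}$ is nonnegative and equals $1$ at $0$. Applying~\eqref{eq:binom} to it with $l=n_1$ gives
\begin{equation}\label{eq:philow}
\phi_n(i)\ge cp^{-i}\qquad(n\ge n_1,\ i\le k+1).
\end{equation}

\emph{Case 1: $p_1<(1-\eta)p$.} Then $p_j\ge\eta p/k$ for some $2\le j\le k$. We have $g_j=-p_j+O(p^2)$, and $g_i=O(p)$ for all $i\ge1$. Hence, for small $p$,
\[
\wt{j\,0^{n_1}}=\sum_{i\le j}g_i\phi_{n_1}(i)\le1+O(p^{2-j})-c\eta p^{1-j}\le-1.
\]
Proposition~\ref{p:neg} gives $\Delta_{n_1+1}\ge e^{-O(1/p)}\ge e^{-L}$.

\emph{Case 2: $p_1\ge(1-\eta)p$.} Put $q=p_1/p_0=-g_1$, so that $(1-\eta)p\le q\le2p$. Let
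\[
n=\big\lceil(k+\eta)q^{-1}\ln(1/q)\big\rceil,\qquad u_j=\wt{j\,0^n}=\sum_{i\le j}g_i\phi_n(i)\quad(j\ge1).
\]
Since $G_1=1-q$, applying $U_0$ to a function $\phi$ multiplies $\phi(0)-q\phi(1)$ by $1-q$. Thus
\[
u_1=(1-q)^n(1-q/r)\le q^{k+\eta}.
\]
Since $(U_j\phi_n)(i)=u_{j+i}$, we also have $\wt{1\,j\,0^n}=u_j-qu_{j+1}$.

We claim that $\wt x<-q^{k+1}$ for one of the words $j\,0^n$ with $1\le j\le k+1$, or one of the words $1\,j\,0^n$ with $1\le j\le k$. Suppose not. Then $u_{j+1}\le u_j/q+q^k$ for $1\le j\le k$, and induction gives
\[
-q^{k+1}\le u_j\le jq^{k+1-j+\eta}\qquad(1\le j\le k+1).
\]
So $g_j\phi_n(j)=u_j-u_{j-1}=o(1)$ for $2\le j\le k+1$. By~\eqref{eq:philow}, $g_j=o(q^j)$ for these $j$. The definition of $g$ gives
\[
p_j=qp_{j-1}-\sum_{i=2}^jg_ip_{j-i}\qquad(j\ge1).
\]
By induction, $p_j=(1+o(1))q^j$ for $0\le j\le k+1$. This contradicts $p_{k+1}=0$ and proves the claim.

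Each of the words in the claim has $|x|\le k+1$. Proposition~\ref{p:neg} therefore gives, for $N=n+1$ or $N=n+2$,
\[
-\ln\Delta_N\le(1+o(1))\,\kappa\,\frac{k+\eta}{1-\eta}\cdot\frac{\ln(1/p)}p.
\]
Since $\eta$ is arbitrary, the two cases prove~\eqref{eq:late}.

Now let $S\in\mathcal S(p)$ be arbitrary, put $\sigma=\Prob[S<m]$, and again fix $\eta>0$. If $\sigma\ge e^{-(1+\eta)L}$, then Theorem~\ref{t:early} gives $\CF-C\ge ce^{-(1+\eta)L}$. Otherwise, $S'=\max\{S,m\}$ is late and belongs to $\mathcal S(p-\sigma)$, where $p-\sigma=(1+o(1))p$. Choose $N$ as in~\eqref{eq:late} for $S'$. By Lemma~\ref{l:cont}, the queue with service time $S$ has
\[
\Delta_N\ge\min\big\{1,\ e^{-(1+o(1))L}-O(L^3h_b(\sigma))\big\}=e^{-(1+o(1))L}.
\]
Proposition~\ref{p:block} then gives $\CF-C\ge e^{-(1+o(1))L}$. Letting $\eta\to0$ completes the lower bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:worst}: the example}
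Let $S$ have the law~\eqref{eq:ext}, and put $\varepsilon=3q$. The probability $p$ is a continuous function of $q$, and $p/q\to1$ as $q\to0$. So every small $p$ occurs. We verify~\eqref{eq:cone} with
\[
A=\frac1{2q},\qquad n=\Big\lfloor\frac{k\ln(1/q)-3\ln\ln(1/q)}{q}\Big\rfloor=(1+o(1))\,k\,\frac{\ln(1/p)}p.
\]
Proposition~\ref{p:pos} then gives the required upper bound on the gain.

Consider the probability vector
\[
f_j=\frac{(1-\varepsilon)\varepsilon^{k+1-j}}{1-\varepsilon^{k+1}}\quad(1\le j\le k+1),\qquad f(z)=\sum_jf_jz^j,
\]
with $f_j=0$ for $j>k+1$. By~\eqref{eq:ext}, $p_j/p_0=q^j\sum_{i>j}f_i$. Therefore
\begin{equation}\label{eq:gext}
\sum_hg_hz^h=\frac{1-qz}{1-f(qz)}.
\end{equation}
Since $f(q)=O(q^{k+1})$, it follows that
\begin{equation}\label{eq:Gext}
G_h=1-q+O(q^{k+1})\qquad\text{uniformly in }h\ge1.
\end{equation}

Put $\gamma_h=g_hq^{-h}$ and $\Gamma_j=\gamma_0+\dots+\gamma_j$. By~\eqref{eq:gext}, $\sum_j\Gamma_jz^j=1/(1-f(z))$. So $\Gamma_j$ is the probability that a random walk started at $0$ with step law $f$ visits $j$. In particular $\Gamma_0=1$, $0\le\Gamma_j\le1$, and $|\gamma_h|\le1$. Since $f_{i+1}\le f_i/\varepsilon$ for $i\ge1$, the renewal equation gives
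\begin{equation}\label{eq:ratio}
\Gamma_{j+1}=f_1\Gamma_j+\sum_{i=1}^jf_{i+1}\Gamma_{j-i}\le(1+1/\varepsilon)\Gamma_j\qquad(j\ge1).
\end{equation}

Take $\phi\in\mathcal K_A$, normalized so that $\phi(0)=1$. Each term of the sequence $q^i\phi(i)$ is at most half the previous one. Hence $q^i\phi(i)=\Prob[V_0\ge i]$ for a random variable $V_0$ on $\N$ with $\Prob[V_0=0]\ge1/2$ and $\E[V_0]\le1$.

Let $V_l$ be the sum of $V_0$ and $l$ further independent variables with law $(1-q)q^j$, $j\in\N$. Let $\widehat U$ be the operator $U_0$ with $G_h$ replaced by $1-q$ for all $h\ge1$. Conditioning on the last summand gives
\[
\Prob[V_{l+1}\ge i]=q^i+\sum_{h=1}^i(1-q)q^{i-h}\,\Prob[V_l\ge h].
\]
By induction, $q^i(\widehat U^l\phi)(i)=\Prob[V_l\ge i]$.

Both $U_0$ and $\widehat U$ have nonnegative coefficients. So~\eqref{eq:Gext} implies, uniformly in $i$, $\phi$, and $0\le l<n$,
\[
q^i(U_0^l\phi)(i)=\big(1+O(q^k\ln(1/q))\big)\,\Prob[V_l\ge i].
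\]
Also $\sum_i\Prob[V_l\ge i]=1+\E[V_l]=O(\ln(1/q))$. Using $|\gamma_i|\le1$, we obtain, uniformly in $j\ge1$,
\[
u_j\defeq\sum_{i\le j}g_i(U_0^l\phi)(i)=\E\big[\Gamma_{\min\{V_l,j\}}\big]+O\big(q^k\ln^2(1/q)\big).
\]
The expectation is at least
\[
\Prob[V_l=0]\ge\tfrac12(1-q)^n\ge\big(\tfrac12-o(1)\big)q^k\ln^3(1/q),
\]
which dominates the error term. Hence $u_j=(1+o(1))\E[\Gamma_{\min\{V_l,j\}}]>0$. By~\eqref{eq:ratio},
\[
u_{j+1}\le(1+o(1))\Big(1+\frac1{3q}\Big)u_j\le Au_j.
\]
Since $(U_jU_0^l\phi)(i)=u_{j+i}$, this is~\eqref{eq:cone}.\hfill$\square$

\subsection{Proofs of Theorem~\ref{t:fixed} and Corollary~\ref{c:all}}
For $k=1$, the only late law in $\mathcal S(p)$ is~\eqref{eq:ext}. Both statements then follow from Theorem~\ref{t:worst} and Proposition~\ref{p:signed}.

Let $k\ge2$, fix $\eta\in(0,1)$, and put $A=\max\{4/\eta,2/r_0\}$. Let $S$ be any late law in $\mathcal S(p)$, let $\phi\in\mathcal K_A$ with $\phi(0)=1$, and let $l$ be at most a fixed multiple of $p^{-1/k}$. We claim that, uniformly in $S$, $\phi$, $l$, and $j\ge1$,
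\begin{equation}\label{eq:alt}
u_j\defeq\sum_{i\le j}g_i(U_0^l\phi)(i)=\sum_{0\le b\le j/k}\frac{(-p_kl^k)^b}{(bk)!}+o(1).
\end{equation}

Take $\theta=(4p)^{1/k}$. For small $p$ we have $\phi(i)\le A^i\le\theta^{-i}$, and $l\theta=O(1)$. So~\eqref{eq:growth} gives $(U_0^l\phi)(i)=O(\theta^{-i})$ uniformly in $i$. Expand $g=\sum_b(-1)^bg^{(b)}$ as in Section~\ref{s:inv}. The contribution of $g^{(b)}$ to $u_j$ is $O((p\theta^{-k}/p_0)^b)=O(2^{-b})$. As $p_kl^k=O(1)$, the terms on the right of~\eqref{eq:alt} are also dominated by a summable sequence. It is therefore enough to treat each fixed $b$.

The term $b=0$ equals $1$. For $b\ge1$, the indices $i<bk$ contribute $O(p^b\theta^{1-bk})=o(1)$. The index $i=bk$ is present exactly when $b\le j/k$, and $g^{(b)}_{bk}=(p_k/p_0)^b$. Since $lp\to0$, equation~\eqref{eq:binom} gives
\[
(U_0^l\phi)(bk)=(1+o(1))\frac{l^{bk}}{(bk)!}+O\big((l+1)^{bk-1}\big),
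\]
and this also holds for $l=0$. The claim~\eqref{eq:alt} follows.

Suppose that $p_kl^k\le(1-\eta)k!$. Since $((b+1)k)!/(bk)!\ge k!$, the terms of the alternating sum in~\eqref{eq:alt} are nonincreasing in absolute value. The sum thus lies in $[\eta,1]$. For small $p$ we get $\eta/2\le u_j\le2$ for all $j\ge1$, and hence $U_jU_0^l\phi\in\mathcal K_A$.

In the setting of Theorem~\ref{t:fixed}, this verifies~\eqref{eq:cone} with $n=\lfloor(1-\eta)n^*\rfloor$. Proposition~\ref{p:pos} gives
\[
\CF-C\le e^{-(1-\eta+o(1))\kappa n^*}.
\]
For the reverse inequality, take $l=\lceil(1+\eta)n^*\rceil$, $\phi=v$, and $j=k$ in~\eqref{eq:alt}. This gives
\[
\wt{k\,0^l}=1-(1+\eta)^k+o(1)\le-\eta.
\]
Propositions~\ref{p:neg} and~\ref{p:block} then yield $\CF-C\ge e^{-(1+\eta+o(1))\kappa n^*}$. Letting $\eta\to0$ proves the theorem.

For a general late law we have $p_k\le p$. With $\eta=1/2$, condition~\eqref{eq:cone} therefore holds for $n=\lfloor(k!/(2p))^{1/k}\rfloor$. Proposition~\ref{p:pos} and the identity $\CF=\beta$ give the upper bound in Corollary~\ref{c:all}. Strict positivity follows from Theorem~\ref{t:worst}.\hfill$\square$

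\section{Concluding remarks}\label{s:end}
For discrete-time service that is bounded and nearly deterministic, we have found the smallest possible feedback gain to first order in the exponent. When the only deviations are rare delays, the feedback capacity formula also gives the capacity without feedback, up to an error below every power of the delay probability.

All of these results keep $m$ and $K$ fixed and let $p\to0$. They do not quantify the gain for a fixed service time far from deterministic, and they do not cover continuous time. They also leave open the lower-order terms of the exponent. Finding those would require the location of the first negative weight more precisely, together with sharper forms of Propositions~\ref{p:neg} and~\ref{p:pos}.

\end{document}
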